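# A Weighted K-Center Ranking for Data Subset Selection at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin sampling and greedy $k$-center each rank a dataset once, and every labeling budget is then served by a prefix of the ranking. Ramalingam, Awasthi and Kumar combined the two criteria in a weighted $k$-center objective, but their algorithm is run separately for each budget and each trade-off parameter. We ask whether the combination also admits a ranking, and show that it does. In any metric space we compute one ordering with the following property: for every subset $T$, some prefix has no more points than $T$, no more weight than $T$, and at most 6 times its covering radius. The weight comparison even holds point by point. The factor cannot be below $2+\sqrt2$ in general, and it is exactly 3 on unweighted graphs. A constant number of orderings achieves $3+\epsilon$, matching the hardness threshold for a single budget. We also characterize the trade-off schedules for which the first $k$ points of one ordering can be near-optimal for every $k$. Finally, we give a two-round parallel algorithm with factor 10.

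## 1 Introduction

Labels are expensive, and the number of labels a project can afford is rarely known at the start. It is therefore useful when a subset selection method outputs a ranking. Annotators work down the list, and nothing they have labeled is discarded when the budget grows. Two standard methods have this form. Margin sampling [RS06] sorts the points by the confidence of a seed model. The core-set method [SS18] uses farthest-first traversal, whose every prefix is a 2-approximation for $k$-center [Gon85].

Ramalingam, Awasthi and Kumar [RAK23] combine these methods by minimizing $r(S)+\lambda w(S)$ over sets of size $k$. Here $r(S)$ is the covering radius and $w(S)$ is the sum of the margins. Their 3-approximation depends on a guessed radius, which varies with $k$ and $\lambda$, so the subsets it selects for different budgets need not be nested. Is the ranking necessarily lost when the two criteria are combined?

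There is a reason to think so. At a coarse scale, a region is best represented by a light point some distance away. At a fine scale the region needs a heavier point of its own, and the weight spent earlier appears to be wasted. We show that this waste can be avoided entirely. The early representative is itself a data point, so every competing solution must cover its surroundings too. If we choose it with care, every competitor pays for it at all finer scales.

Our contributions are as follows.

- We compute in $O(n^2\log n)$ time a ranking, independent of $k$ and $\lambda$, whose prefixes match every subset with no loss in size, no loss in weight, and a factor 6 in radius. With $m$ rankings the factor is $3+O(\log m/m)$.
- We prove that no ranking achieves a factor below $2+\sqrt2$ in general, even with unlimited computation. On unweighted graphs the optimal factor is 3.
- We determine, up to a constant, how well the first $k$ points of one ranking can approximate $r+\lambda_kw$, for every schedule $(\lambda_k)$. For $\lambda_k\propto k^{-\alpha}$, a constant factor is possible exactly when $0\le\alpha\le1$. The endpoints are a fixed $\lambda$ and the choice $\lambda=0.1/k$ from the experiments of [RAK23].
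- We give a two-round parallel algorithm with factor 10 for all budgets up to a given limit and all $\lambda$ at once. The factor stated in [RAK23] is 14, for one budget and one $\lambda$.

## 2 Previous Work

**Weighted $k$-center.** Hochbaum and Shmoys [HS86] gave a 3-approximation for minimizing the radius subject to a bound on the total weight, a problem also called knapsack center [CLLW16]. They find disjoint balls and take the lightest point of each. Both [RAK23] and our analysis use this certificate. Chuzhoy et al. [CGH+05] proved that approximating this problem within any factor below 3 is NP-hard. These results concern a single budget. We know of no earlier ordering that approximates the radius under every weight budget without exceeding that budget.

**Incremental clustering.** For unweighted $k$-center, Kozma [Koz26] showed that no ordering beats the factor 2 of [Gon85], regardless of running time. Like his construction, our lower bound contains paths with geometrically shrinking edges. Nested solutions are also known for $k$-median and facility location [MP03, Pla06, LNRW10]. The general technique is doubling, which combines solutions of geometrically increasing cost [LNRW10, CKNY08]. Applied to weights, it overspends the budget by a constant factor. The constants $4$ and $e$ of online bidding [CKNY08] reappear in our bounds, but only in the radius.

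**Parallel algorithms.** Running farthest-first traversal on each machine is the approach of Malkomes et al. [MKC+15] for unweighted $k$-center. Keeping the lightest point near each pivot appears in Kale's streaming algorithm for knapsack center [Kal19]. Our machines use the same summary, and the new part is the coordinator's computation.

**Other tools.** Local improvement with geometrically shrinking steps is familiar from the proofs of Ekeland's variational principle [Eke74] and Hofer's lemma [HV92]. We also use Cohen's least-element lists [Coh97] and a backward scheduling rule in the style of Smith [Smi56].

## 3 Preliminaries and notations

The dataset is a metric space $(V,d)$ with $n$ points and weights $w:V\to[0,\infty)$. In the application, $d$ is a distance between embeddings and $w$ is the margin. Ties in weight are broken by a fixed order, so every nonempty set has a unique lightest point. We write $B(p,t)=\{v\in V:d(p,v)\le t\}$.

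**The objective.** For nonempty $S\subseteq V$, let
$$r(S)=\max_{v\in V}d(v,S),\qquad w(S)=\sum_{s\in S}w(s),\qquad F_\lambda(S)=r(S)+\lambda w(S).$$
Let $\mathrm{OPT}(k,\lambda)$ be the minimum of $F_\lambda$ over sets of size exactly $k$. A *$\gamma$-cover* is a set of radius at most $\gamma$.

**Domination.** We write $S\preceq T$ if there is an injection $\pi:S\to T$ with $w(s)\le w(\pi(s))$ for all $s\in S$. By sorting, this is equivalent to
$$|\{s\in S:w(s)\ge u\}|\le|\{y\in T:w(y)\ge u\}|\quad\text{for every }u. \tag{1}$$
It implies $|S|\le|T|$ and $w(S)\le w(T)$. It is also preserved by any increasing recalibration of the weights.

**Rankings.** A ranking is an ordering $s_1,\dots,s_n$ of $V$, and its prefixes are the sets $S_i=\{s_1,\dots,s_i\}$ for $i\ge1$. It is *$c$-universal* if for every nonempty $T\subseteq V$ there is a prefix $P$ with
$$P\preceq T\qquad\text{and}\qquad r(P)\le c\,r(T).$$
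The case $r(T)=0$ is trivial, since then $T=V$.

## 4 Weighted $k$-Center Ranking

Universal rankings can exist only because candidate centers must themselves be covered. To see this, suppose that only one client needed covering, with two sites at distances $1$ and $\epsilon$ and weights $1$ and $2$. Weight budget 1 forces the far site to come first. Weight budget 2 then cannot afford the near site, and the ratio is $1/\epsilon$.

Even in our setting, moving once to the lightest point of a ball is not safe. Consider points $0$, $1$ and $1+\epsilon$ on a line, with weights $2$, $1$ and $0$. The lightest point of $B(0,1)$ is the middle one. Any set of radius below 1 that contains it weighs at least 3, although there is an $\epsilon$-cover of weight 2.

Algorithm 1 therefore keeps moving, with shrinking steps. Each ball visited on the way certifies the weight of the final point at one scale.

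> **Algorithm 1: Farthest-first traversal with descent.**
>
> 1. **Input:** $(V,d,w)$ and a grid $\{\sigma b^z:z\in\mathbb Z\}$ with $b>1$ and $\sigma>0$. Put $\beta=b/(b-1)$.
> 2. Let $s_1$ be the lightest point of $V$.
> 3. For $j=2,\dots,n$:
>    - Let $q_j$ be a point farthest from $S_{j-1}$, at distance $D_j=r(S_{j-1})$.
>    - Let $t_j$ be the largest grid value with $(\beta+2/b)\,t_j\le D_j$. Set $x\leftarrow q_j$ and $\tau\leftarrow t_j$.
>    - While $x$ is not the lightest point of $B(x,\tau)$, move $x$ to that point and set $\tau\leftarrow\tau/b$.
>    - Set $s_j=x$.
> 4. Output $s_1,\dots,s_n$.

For $b=2$ and $\sigma=1$, the first radius is the largest power of two not exceeding $D_j/3$, and the radius halves after each move. Every move reaches a lighter point, so the loop ends. The total movement is less than $\beta t_j<D_j$, so $s_j$ is a new point.

**Theorem 1.** *Let $\gamma>0$, and let $t$ be the smallest grid value with $t\ge\gamma$. Let $P$ be the shortest prefix output by Algorithm 1 with $r(P)\le\beta t+2\gamma$. Then $P\preceq T$ for every $\gamma$-cover $T$. In particular, for $b=2$ the ranking is 6-universal.*

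*Proof.* We will find pairwise disjoint balls $B(p_j,\gamma)$, one for each $s_j\in P$, such that all points of the $j$-th ball weigh at least $w(s_j)$. A $\gamma$-cover has a point in each ball, and these points give the required injection.

Fix $j$ with $2\le j\le|P|$. Since $P$ is shortest and $\gamma>t/b$,
$$D_j>\beta t+2\gamma>(\beta+2/b)\,t.$$
Hence $t_j\ge t$. We also have
$$D_j\ge\beta t_j+2\gamma. \tag{2}$$
For $t_j=t$ this was just shown. For $t_j>t$ it follows from the choice of $t_j$, because $t_j/b\ge t\ge\gamma$.

Let $p_j$ be the position of $x$ in the $j$-th descent when $\tau$ becomes equal to $t$. If the descent stops earlier, let $p_j=s_j$. Also let $p_1=s_1$.

Every point of $B(p_j,t)$ weighs at least $w(s_j)$. Indeed, either the descent moves to the lightest point of this ball and its weight never increases afterwards, or $p_j=s_j$ is already the lightest point in a ball around it of radius at least $t$.

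Summing the lengths of the moves made after and before $p_j$ gives
$$d(p_j,s_j)<\beta t\quad(j\ge1),\qquad d(q_j,p_j)\le\beta(t_j-t)\quad(j\ge2).$$
For $i<j\le|P|$ we have $d(q_j,s_i)\ge D_j$. Together with (2), this yields
$$
\begin{aligned}
d(p_i,p_j)&\ge d(q_j,s_i)-d(q_j,p_j)-d(p_i,s_i)\\
&>\beta t_j+2\gamma-\beta(t_j-t)-\beta t=2\gamma.
\end{aligned}
$$
So the balls $B(p_j,\gamma)\subseteq B(p_j,t)$ are disjoint, as required.

For $b=2$ we have $\beta=2$ and $t<2\gamma$, so $r(P)<6\gamma$. Taking $\gamma=r(T)$ proves the last claim. ∎

The ranking handles hard budgets directly. Together with the margin order, it also handles the objective of [RAK23] for all parameter values. Define the *$k$-completion* of a set $P$ with $|P|\le k$ by adding the $k-|P|$ lightest points outside $P$.

**Corollary 1.** *Fix a $c$-universal ranking.*

*(a) For all $k$ and $W$, if some nonempty $T$ has $|T|\le k$ and $w(T)\le W$, then the longest prefix satisfying these two bounds has radius at most $c\,r(T)$.*

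*(b) For all $k$, all $\lambda\ge0$ and every $T$ of size $k$, the best of the $k$-completions of $S_1,\dots,S_k$ has objective value at most $c\,r(T)+\lambda w(T)$.*

*Proof.* Take a prefix $P\preceq T$ with $r(P)\le c\,r(T)$. In (a), $P$ satisfies both bounds, and lengthening a prefix cannot increase its radius.

For (b), we verify (1) for the $k$-completion $S$ of $P$. If no added point has weight at least $u$, then (1) is inherited from $P$. Otherwise $S$ contains every point of $V$ of weight below $u$, and (1) follows from $|S|=|T|$. Thus $w(S)\le w(T)$, and clearly $r(S)\le r(P)$. ∎

Shifting the grid improves the constant.

**Corollary 2.** *(a) For every $m\ge1$, there are $m$ runs of Algorithm 1 such that, for every nonempty $T$, one of the runs has a prefix $P\preceq T$ with*
$$r(P)\le\Big(2+\big(1+\tfrac1m\big)(m+1)^{1/m}\Big)\,r(T).$$

*(b) There is a random ranking in which, for every nonempty $T$, a prefix $P\preceq T$ always exists and can be chosen with $\mathbb E\,r(P)\le(2+e)\,r(T)$.*

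*Proof.* Apply Theorem 1 with $\gamma=r(T)>0$. For (a), take $b=m+1$ and $\sigma=b^{i/m}$ for $0\le i<m$. Then $\beta=1+1/m$, and one of the grids has $t\le b^{1/m}\gamma$.

For (b), take $b=e$ and $\sigma=e^U$ with $U$ uniform on $[0,1)$. Then $\ln(t/\gamma)$ is uniform on $[0,1)$, so $\beta\,\mathbb E\,t=e\gamma$. ∎

The factor in (a) is below $4.6$ for $m=2$ and tends to 3 as $m$ grows. By [CGH+05], no family of rankings computed in polynomial time has a factor below 3 unless P = NP.

**Complexity.** For each point $p$, scan $V$ from lightest to heaviest and record every point that is closer to $p$ than all earlier ones [Coh97]. This takes $O(n^2)$ time in total. The lightest point of $B(p,\tau)$ is the first record within distance $\tau$, and binary search finds it. Each descent has fewer than $n$ moves, and the distances to the current prefix are updated in $O(n)$ time per iteration. Algorithm 1 therefore runs in $O(n^2\log n)$ time, counting distance evaluations and arithmetic, including rounding to the grid, at unit cost.

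### 4.1 Graphs and lower bounds

For hop distance in a connected graph, such as a symmetrized nearest neighbor graph, one move suffices. The reason is that the certifying ball can slide along a shortest path.

**Theorem 2.** *The shortest-path metric of a connected graph with unit edge lengths has a 3-universal ranking, computable in polynomial time.*

*Proof.* Choose $s_1$, $q_j$ and $D_j$ as in Algorithm 1. Let $t_j$ be the largest integer with $3t_j<D_j$, and let $s_j$ be the lightest point of $B(q_j,t_j)$. It is a new point because $t_j<D_j$.

Let $\gamma=r(T)$ be a positive integer, and let $P$ be the shortest prefix of radius at most $3\gamma$. For $2\le j\le|P|$ we have $D_j>3\gamma$, so $t_j\ge\gamma$. Let $p_j$ be the vertex at distance $\min\{t_j-\gamma,\,d(q_j,s_j)\}$ from $q_j$ on a shortest path to $s_j$. Let $p_1=s_1$.

Then $d(p_j,s_j)\le\gamma$. All points of $B(p_j,\gamma)$ weigh at least $w(s_j)$, since for $j\ge2$ this ball lies inside $B(q_j,t_j)$. For $i<j\le|P|$,
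$$d(p_i,p_j)\ge D_j-(t_j-\gamma)-\gamma>2t_j\ge2\gamma.$$
The balls are disjoint and each meets $T$, so $P\preceq T$. ∎

In general metrics, nesting has a real price. For any one value of $\gamma$, there is a set of radius at most $3\gamma$ that is $\preceq$ every $\gamma$-cover: take the lightest point in each ball of a maximal disjoint family of $\gamma$-balls [HS86]. Such sets cannot always be nested.

**Theorem 3.** *For every $c<2+\sqrt2$, some weighted metric space has no $c$-universal ranking. For $c<3$, this already holds for a graph with unit edge lengths.*

*Proof.* For the first claim we may assume $3\le c<2+\sqrt2$. Then $c-3<1/(c-1)=\sum_{s\ge1}c^{-s}$. Write $L_s=\theta+\dots+\theta^s$, with $L_0=0$, and choose $0<\theta<1/c$ and $\ell$ so that $L_\ell>c-3$. Note that $\theta<1/3$ and $L_\ell<1/2$.

*Construction.* A *tail* $v$ is a path $v^0,\dots,v^\ell$ in which the edge $v^{s-1}v^s$ has length $\theta^s$. We call $s$ the depth of $v^s$. Let $i$ range over $\{1,2,3\}$ and $j$ over $\{1,\dots,\ell+6\}$. Take tails $a_{ij}$ and $g_0,g_1,g_2,g_3$, together with vertices $q_{ij}$, $h_0,\dots,h_3$, $u_0,\dots,u_\ell$ and $z$. Add the following edges of length 1:

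- from $q_{ij}$ to $h_i$ and to $a_{ij}^0$;
- from $h_i$ to $h_0$ and to $g_i^0$, and from $h_0$ to $g_0^0$;
- from $u_s$ to $a_{ij}^s$, for all $i,j,s$;
- from $z$ to every vertex of every $g$-tail.

Use the shortest-path metric. Weights strictly decrease with depth along each tail, and different tails occupy disjoint intervals of weights. The $a$-tails are lighter than the $g$-tails, which are lighter than all remaining vertices.

Suppose that a $c$-universal ranking exists, and let $P$ be its shortest prefix of radius at most $c$. Then $P\preceq T$ for every 1-cover $T$, because $P$ is contained in the prefix promised for $T$.

*The coarse scale.* The following three sets are 1-covers:

- all tail vertices;
- all $a$-tail vertices, together with $h_0$ and $z$;
- $\{h_1,h_2,h_3,z,u_0,\dots,u_\ell\}$.

They show, respectively, that $P$ contains only tail vertices, at most two $g$-tail vertices, and at most $\ell+5$ vertices in all. So we can fix $i\in\{1,2,3\}$ and $j$ such that $P$ misses both $g_i$ and $a_{ij}$. Define a function $f$ by the table below.

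| Vertices | Value of $f$ |
|---|---|
| $q_{ij}$ | $0$ |
| $h_i$ | $1$ |
| $a_{ij}^s$ | $1+L_s$ |
| other $q$-vertices, other $h$-vertices, and the tail $g_i$ | $2$ |
| $u_s$ | $2+L_s$ |
| $z$ | $3$ |
| $v^s$, for any other tail $v$ | $3+L_s$ |

Across each edge, $f$ changes by at most the length of that edge. Hence $d(q_{ij},x)\ge f(x)$ for all $x$. Since $d(q_{ij},P)\le c$, the prefix $P$ contains a tail vertex $v^s$ with $3+L_s\le c$. In particular, $s<\ell$.

*The fine scale.* Put $\gamma=\theta^{s+1}$, and partition $V$ into groups. In each tail, the vertices of depth at least $s$ form one group. Every other vertex is a group by itself. Edges between groups have length at least $\theta^s>c\gamma$.

Let $T$ consist of the singleton groups and the depth-$(s+1)$ vertex of each tail. It is a $\gamma$-cover, since $\theta^{s+2}/(1-\theta)\le\gamma$. So some prefix $Q\preceq T$ has radius at most $c\gamma$. This prefix meets every group, and $|Q|\le|T|$, so it has exactly one point in each group. It also contains $P$, and therefore $v^s$.

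Now count the points of weight at least $w(v^s)$. Every group other than that of $v^s$ lies entirely on one side of this threshold, so it contributes equally to $Q$ and $T$. The group of $v^s$ contributes one point to $Q$ and none to $T$. This contradicts (1).

For the second claim, take $\ell=0$. All edges then have unit length, and the coarse-scale argument alone gives $c\ge3$. ∎

## 5 Exact budgets

Corollary 1(b) reads from two fixed lists, our ranking and the margin order. We now ask for a single list whose first $k$ points are near-optimal among all sets of exactly $k$ points. The answer depends on how $\lambda$ varies with the budget.

Let $\mathcal K\subseteq\{2,3,\dots\}$ be a nonempty finite set of budgets, with a parameter $\lambda_k>0$ for each $k\in\mathcal K$. Define
$$\Delta=\max_{j,k\in\mathcal K,\ j\le k}\ \max\Big\{\frac{\lambda_k}{\lambda_j},\ \frac{j\lambda_j}{k\lambda_k}\Big\}.$$
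Thus $\Delta=1$ exactly when $\lambda_k$ is nonincreasing and $k\lambda_k$ is nondecreasing. For a dataset with $n\ge\max\mathcal K$, a ranking with prefixes $Q_k$ has *ratio* $c$ if $F_{\lambda_k}(Q_k)\le c\,\mathrm{OPT}(k,\lambda_k)$ for all $k\in\mathcal K$.

**Theorem 4.** *For every schedule and dataset, a ranking of ratio $8\sqrt\Delta$ can be computed in polynomial time. For every schedule and every $c<\sqrt{\Delta/2}$, some dataset has no ranking of ratio $c$.*

For example, take $\lambda_k=\lambda k^{-\alpha}$ on $\{2,\dots,K\}$ with $\alpha$ fixed. The best worst-case ratio is $\Theta(K^{\delta/2})$, where $\delta$ is the distance from $\alpha$ to $[0,1]$. For both a fixed $\lambda$ and $\lambda_k=0.1/k$, we obtain ratio 8.

Algorithm 2 uses the prefixes of Algorithm 1 as deadlines, and postpones heavy points for as long as those deadlines allow.

> **Algorithm 2: Reordering for exact budgets.**
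>
> 1. **Input:** prefixes $S_i$ of a 6-universal ranking, and positive $\lambda_1,\dots,\lambda_n$ with $\lambda_k$ nonincreasing and $k\lambda_k$ nondecreasing.
> 2. For each $k$, let $A_k=\min_{i\le k}\max\{r(S_i)/6,\ \lambda_kw(S_i)\}$. Let $N_k$ be the shortest prefix $S_i$ of radius at most $6A_k$. Put $N_0=\emptyset$.
> 3. Set $Q_n=V$. For $k=n,\dots,1$, let $y_k$ be the heaviest point of $Q_k\setminus N_{k-1}$, and set $Q_{k-1}=Q_k\setminus\{y_k\}$.
> 4. Output $y_1,\dots,y_n$.

**Lemma 1.** *For every $k$, Algorithm 2 satisfies $r(Q_k)\le6\,\mathrm{OPT}(k,\lambda_k)$ and $\lambda_kw(Q_k)\le2\,\mathrm{OPT}(k,\lambda_k)$.*

*Proof.* Write $O_k=\mathrm{OPT}(k,\lambda_k)$. Universality gives $A_k\le O_k$. The set $N_k$ is contained in a prefix attaining $A_k$, so $|N_k|\le k$ and $\lambda_kw(N_k)\le A_k$.

Since $\lambda_k$ is nonincreasing, so is $A_k$, and the sets $N_k$ are nested. By downward induction, step 3 is well defined and $N_k\subseteq Q_k$. This proves the radius bound.

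The weight bound is trivial for $k=n$. For $k<n$, put
$$u=\frac{A_k}{k\lambda_k},\qquad u'=\max\Big\{u,\ \min_{i>k}w(y_i)\Big\}.$$
Call a point *large* if its weight exceeds $u'$, and *small* otherwise. We bound the two kinds of points in $Q_k$ separately.

Let $k'\ge k$ be the least index for which $y_{k'+1}$ is small. It exists by the definition of $u'$. Since $y_{k'+1}$ is the heaviest point of $Q_{k'+1}\setminus N_{k'}$, all large points of $Q_{k'}$ belong to $N_{k'}$. They include $y_{k+1},\dots,y_{k'}$. Moreover,
$$w(N_{k'})\le k'\,\frac{A_{k'}}{k'\lambda_{k'}}\le k'u.$$
So the large points of $Q_k$ weigh at most $k'u-(k'-k)u=ku\le O_k/\lambda_k$ in total.

If $u'=u$, the small points of $Q_k$ also weigh at most $ku$ in total. If $u'>u$, each of them has weight at most $u'$, while every other point of $V$ has weight at least $u'$. They then form a minimum-weight set of their size, which is at most $k$. Their total weight is therefore at most that of an optimal $k$-set, which is at most $O_k/\lambda_k$. Adding the two bounds finishes the proof. ∎

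*Proof of Theorem 4.* For $1\le k\le n$, define
$$\lambda'_k=\sqrt\Delta\,\min_{j\in\mathcal K}\lambda_j\max\{1,j/k\}.$$
Then $\lambda'_k$ is nonincreasing and $k\lambda'_k$ is nondecreasing. For $k\in\mathcal K$, the definition of $\Delta$ gives $\lambda_k/\sqrt\Delta\le\lambda'_k\le\sqrt\Delta\,\lambda_k$. Hence one of the functions $F_{\lambda_k}$ and $F_{\lambda'_k}$ lies between the other and $\sqrt\Delta$ times the other. Lemma 1, applied to $\lambda'$, gives ratio $8\sqrt\Delta$.

For the lower bound we may assume $\Delta>1$. Let $j<k$ attain $\Delta$. Take a cluster of $\max\mathcal K$ points of weight zero, at mutual distance $\eta\in(0,1)$. We add outliers of weight $u$, each at distance 1 from all other points. Selecting only cluster points shows that both optima are at most 1.

*Case $\Delta=\lambda_k/\lambda_j$.* Add one outlier. Since $j\ge2$, we have $\mathrm{OPT}(j,\lambda_j)\le\eta+\lambda_ju$. If $Q_j$ omits the outlier, its radius is 1. Otherwise $Q_k$ pays $\lambda_ku$. So every ranking has ratio at least
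$$\min\Big\{\frac1{\eta+\lambda_ju},\ \lambda_ku\Big\}.$$
With $u=(\lambda_j\lambda_k)^{-1/2}$, this tends to $\sqrt\Delta$ as $\eta\to0$.

*Case $\Delta=j\lambda_j/(k\lambda_k)$.* Add $k-1$ outliers, so that $\mathrm{OPT}(k,\lambda_k)\le\eta+(k-1)\lambda_ku$. If $Q_j$ has two cluster points, then $Q_k$ omits an outlier and has radius 1. Otherwise $Q_j$ has at least $j-1$ outliers. So every ranking has ratio at least
$$\min\Big\{\frac1{\eta+(k-1)\lambda_ku},\ (j-1)\lambda_ju\Big\}.$$
Choose $u$ to equalize the two terms at $\eta=0$. As $\eta\to0$, the bound tends to
$$\sqrt{\frac{(j-1)\lambda_j}{(k-1)\lambda_k}}\ge\sqrt{\Delta/2}.\qquad∎$$

## 6 A parallel algorithm

Suppose now that $V$ is split arbitrarily among several machines, and that no budget will exceed $K$. Each machine sends one summary to a coordinator. The coordinator runs the descent, stopping at the resolution of the summaries. No radius has to be guessed.

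> **Algorithm 3: A two-round ranking.**
>
> 1. Each machine selects $K$ pivots by farthest-first traversal, or all its points if it has at most $K$. It partitions its points into cells by nearest pivot. It sends each pivot $z$, the lightest point $u(z)$ of its cell, and the largest distance from one of its points to that point's pivot.
> 2. Let $Z$ be the set of pivots and $\rho$ the largest reported distance. If $\rho=0$, then $Z=V$, and the coordinator returns the output of Algorithm 1 with $b=2$. Otherwise it rescales distances so that $\rho=2$, and works in $Z$ with weights $w'(z)=w(u(z))$.
> 3. Let $s_1$ be the lightest pivot. For $j=2,3,\dots$, while a pivot $q_j$ farthest from $\{s_1,\dots,s_{j-1}\}$ has distance $D_j>4$:
>    - Let $t_j$ be the largest value in $\{4,8,16,\dots\}$ with $3t_j-8<D_j$.
>    - Start at $q_j$. For $\tau=t_j,t_j/2,\dots,4$, move to the lightest pivot within distance $\tau$. Call the final pivot $s_j$.
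> 4. Output $u(s_1),u(s_2),\dots$.

The $j$-th descent moves at most $2t_j-4\le3t_j-8<D_j$, so the selected pivots are distinct. The cells are disjoint, so the output points are distinct too.

**Theorem 5.** *For every nonempty $T\subseteq V$ with $|T|\le K$, the output of Algorithm 3 has a prefix $P\preceq T$ with $r(P)\le10\,r(T)$.*

*Proof.* Theorem 1 handles $\rho=0$, so assume $\rho=2$ and let $\gamma=r(T)$. The machine that reported $\rho$ has $K+1$ points at pairwise distance at least $\rho$. Two of them are within $\gamma$ of the same point of $T$. Hence $\gamma\ge1$.

Let $t$ be the smallest value in $\{4,8,\dots\}$ with $t\ge\gamma+2$. Then $\gamma>t/2-2$. Also $t\le4\gamma$: this is clear for $t=4$, and for $t\ge8$ we have $\gamma>t/2-2\ge t/4$.

Let $s_1,\dots,s_h$ be the shortest prefix that covers $Z$ within $R=2t-4+2\gamma$. It exists because $R>4$. For $2\le j\le h$ we have $D_j>R>3t-8$, so $t_j\ge t$. Furthermore,
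$$D_j>2t_j-4+2\gamma.$$
For $t_j=t$ this says $D_j>R$. For $t_j\ge2t\ge2\gamma+4$ it follows from $D_j>3t_j-8$.

Let $p_j$ be the position of the $j$-th descent just before the step of radius $t$, and let $p_1=s_1$. Then $d(p_j,s_j)\le2t-4$, and $d(q_j,p_j)\le2t_j-2t$ for $j\ge2$. For $i<j\le h$,
$$d(p_i,p_j)\ge D_j-(2t_j-2t)-(2t-4)>2\gamma.$$
So $T$ has distinct points $y_j$ with $d(y_j,p_j)\le\gamma$. The pivot $z$ of the cell containing $y_j$ is within $\gamma+2\le t$ of $p_j$. Therefore
$$w(u(s_j))=w'(s_j)\le w'(z)\le w(y_j),$$
and $P=\{u(s_1),\dots,u(s_h)\}\preceq T$.

Finally, every point is within 2 of its pivot, and $u(s_j)$ is within 2 of $s_j$. Thus $r(P)\le R+4=2t+2\gamma\le10\gamma$. ∎

If each machine also sends its $K$ lightest points, the coordinator can form the completions in Corollary 1(b) for every $k\le K$. It scores a completion $S$ by adding $\lambda w(S)$, $2\rho$, and the radius with which the corresponding pivots cover $Z$, all in the original units. The score is an upper bound on $F_\lambda(S)$. The proof above shows that, for every $k$-set $T$, some score is at most $10\,r(T)+\lambda w(T)$. This gives a 10-approximation for all $k\le K$ and all $\lambda$, with no further communication.

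**Complexity.** A machine holding $n_i$ points uses $O(Kn_i)$ time and sends at most $3K$ points. With $M$ machines, the coordinator builds the ranking in time polynomial in $MK$, since a descent can stop at its first step that does not move.

## 7 Discussion

Coverage and uncertainty can be combined without giving up the ranking that each provides separately. One ordering serves all size and weight budgets, and the whole cost of nesting is a constant factor in the radius. The ordering depends on the uncertainty scores only through their order. When exactly $k$ points are required, the schedule $\lambda\propto1/k$ used in [RAK23] is the fastest power-law decay for which one list can achieve a constant ratio.

We have not determined the best universal factor for general metrics, which lies between $2+\sqrt2$ and $6$. Our guarantees concern the selection objective, and we have not measured the accuracy of models trained on the prefixes.
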